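# A SHORT PROOF OF THE CONVERGENCE RATE OF KUČERA'S ALGORITHM FOR QUADRATIC FUNCTIONS WITH SEPARABLE CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kučera proved a linear convergence rate for an active set algorithm that minimizes a strictly convex quadratic function with Hessian $A$ under separable convex constraints, using a fixed projection steplength of at most $\|A\|^{-1}$. We give a short, self-contained proof of this theorem. It tests the projection inequality at two points, the iterate and the solution. It needs no majorizing function, no convergence rate for the gradient projection method, and no subspace optimality of conjugate gradients. When $\kappa(A)\ge 2$, the same argument improves the best convergence factor of the theorem from $1-\frac14\kappa(A)^{-1}$ to $1-\frac12\kappa(A)^{-1}$.

**Key words.** quadratic function, separable convex constraints, active set, projected gradient, convergence rate

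**AMS subject classifications.** 65K05, 90C25

## 1. Introduction

Consider the problem

$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1.1}$$

with a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^n$. The feasible set is a nonempty product $\Omega=\Omega_1\times\dots\times\Omega_m$ of sets $\Omega_i=\{\boldsymbol x_i\in\mathbb R^{n_i}:f_i(\boldsymbol x_i)\le0\}$, each $f_i$ being convex and continuously differentiable. Half-lines, discs, and ellipses are the usual factors in contact problems with friction.

Active set methods based on conjugate gradients go back to Polyak [11]. For simple bounds, Dostál and Schöberl [5] obtained such a method with a linear rate governed by the spectrum of $A$. Kučera extended it to (1.1) and proved the corresponding rate in [8, Theorem 5.1]. Later work treats additional equality constraints, related algorithms, and longer projection steps [1, 2, 3, 4]; see [7] for a recent account.

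The proof in [8] rests on two substantial facts. The first is the linear rate of the full gradient projection step. It is derived by minimizing a quadratic majorant of $f$, and is then converted into a bound on $f(x)-f(x^*)$, where $x^*$ is the solution. The second, quoted from the literature, is the optimality of a conjugate gradient iterate over all directions generated since the last restart.

Our purpose is to prove the theorem without either fact. We obtain the bound on $f(x)-f(x^*)$ by inserting $x^*$ into the projection inequality and completing a square. For conjugate gradients, we use only the relation between two consecutive directions. One chain of inequalities then covers all three steps of the algorithm.

The tools are classical. The projection inequality is combined with strong convexity in Nesterov's treatment of the gradient mapping [9, section 2.2.3]. Our bound (4.2) is a constrained form of Polyak's gradient inequality [10] and is closely related to the proximal version of Karimi, Nutini, and Schmidt [6]. From [8] we retain the elementary inequalities (4.1), the use of the releasing criterion, and the passage to the energy norm. All of these are proved below.

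Sections 2 and 3 fix the notation and describe the algorithm. Section 4 contains the estimate for the projected gradient, and section 5 proves the theorem. Section 6 compares the argument with earlier ones.

## 2. Preliminaries and notations

We write $\boldsymbol x_i\in\mathbb R^{n_i}$ for the $i$th segment of $x\in\mathbb R^n$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\|v\|_A^2=v^\top Av$. The smallest eigenvalue of $A$ is $\lambda_1$, and $\kappa(A)=\|A\|/\lambda_1$. With the gradient $g=g(x)=Ax-b$, we have

$$f(x)-f(x-v)=v^\top g(x)-\tfrac12\|v\|_A^2\qquad\forall x,v\in\mathbb R^n. \tag{2.1}$$

Since $\Omega$ is closed and convex, (1.1) has a unique solution $x^*$. It satisfies the first order condition

$$(y-x^*)^\top g(x^*)\ge0\qquad\forall y\in\Omega. \tag{2.2}$$

The Euclidean projection $P_\Omega$ acts segment by segment. The first order condition for the nearest point is the projection inequality

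$$(\boldsymbol z_i-P_{\Omega_i}(\boldsymbol z_i))^\top(\boldsymbol y_i-P_{\Omega_i}(\boldsymbol z_i))\le0\qquad\forall\boldsymbol z_i\in\mathbb R^{n_i},\ \forall\boldsymbol y_i\in\Omega_i. \tag{2.3}$$

Fix $\widetilde\alpha>0$. The *projected gradient* at $x\in\Omega$ is

$$\widetilde g=\widetilde g(x)=\widetilde\alpha^{-1}\bigl(x-P_\Omega(x-\widetilde\alpha g(x))\bigr).$$

An index $i$ is *free* at $x$ if $f_i(\boldsymbol x_i)<0$, and *active* otherwise. The *free gradient* $\varphi$, the *projected free gradient* $\widetilde\varphi$, and the *projected boundary gradient* $\widetilde\beta$ have the segments

$$(\boldsymbol\varphi_i,\widetilde{\boldsymbol\varphi}_i,\widetilde{\boldsymbol\beta}_i)=\begin{cases}(\boldsymbol g_i,\widetilde{\boldsymbol g}_i,\boldsymbol 0)&\text{if $i$ is free},\\ (\boldsymbol 0,\boldsymbol 0,\widetilde{\boldsymbol g}_i)&\text{if $i$ is active}.\end{cases}$$

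Thus $\widetilde g=\widetilde\varphi+\widetilde\beta$. (Formula (2.11) of [8], which introduces $\varphi$, repeats the definition of $\widetilde\varphi$ by a misprint. The definition above is the one used in the proofs there.)

## 3. Algorithm

The method of [8] passes from $x^k$ to $x^{k+1}$ in one of three ways:

- the *expansion step* $x^{k+1}=x^k-\widetilde\alpha\widetilde\varphi(x^k)$;
- the *proportioning step* $x^{k+1}=x^k-\widetilde\alpha\widetilde\beta(x^k)$;
- the *conjugate gradient step*, which minimizes $f$ along a direction $p^k$:

$$x^{k+1}=x^k-\frac{g(x^k)^\top p^k}{\|p^k\|_A^2}\,p^k. \tag{3.1}$$

If $x^k$ was itself produced by a conjugate gradient step, the direction is

$$p^k=\varphi(x^k)-\gamma^kp^{k-1},\qquad\gamma^k=\frac{\varphi(x^k)^\top Ap^{k-1}}{\|p^{k-1}\|_A^2}. \tag{3.2}$$

Otherwise the recurrence is restarted with $p^k=\varphi(x^k)$.

The following comparison with steepest descent is classical and appears as [8, Lemma 3.1]. It can be read directly from (3.1) and (3.2).

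**LEMMA 3.1.** *Every conjugate gradient step satisfies $f(x^{k+1})\le f(x^k-\widetilde\alpha\varphi(x^k))$.*

*Proof.* Put $z=x^k-\widetilde\alpha p^k$. Minimization along $p^k$ gives $f(x^{k+1})\le f(z)$, which is the assertion at a restart. In the other case, $g(x^k)^\top p^{k-1}=0$ by the preceding line minimization, and $(p^k)^\top Ap^{k-1}=0$ by (3.2). Hence $g(z)=g(x^k)-\widetilde\alpha Ap^k$ is orthogonal to $p^{k-1}$, and (2.1) gives

$$f(z)\le f(z-\widetilde\alpha\gamma^kp^{k-1})=f(x^k-\widetilde\alpha\varphi(x^k)).\qquad\square$$

The choice of step depends on a parameter $\Gamma>0$. An iterate is *strictly proportional* if it satisfies the *releasing criterion*

$$\widetilde\beta(x^k)^\top g(x^k)\le\Gamma^2\,\widetilde\varphi(x^k)^\top g(x^k). \tag{3.3}$$

**ALGORITHM 3.1** (Kučera [8, Algorithm 3.1]). *Starting from $x^0\in\Omega$, proceed as follows for $k=0,1,\dots$*

(i) *When $\widetilde g(x^k)=0$, keep $x^{k+1}=x^k$.*

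(ii) *When $\widetilde g(x^k)\ne0$ and (3.3) holds, take the conjugate gradient step, provided that its result is feasible and has the same active indices as $x^k$. Failing that, take the expansion step.*

(iii) *When (3.3) fails, take the proportioning step.*

All iterates are feasible, because the expansion and proportioning steps either keep a segment or replace it by $P_{\Omega_i}(\boldsymbol x_i-\widetilde\alpha\boldsymbol g_i)$.

## 4. Properties of the projected gradient

The two inner products compared in (3.3) add up to $\widetilde g^\top g$. We show that this sum controls the error in $f$.

**LEMMA 4.1.** *Let $x\in\Omega$, $\widetilde\alpha>0$, and $\mu=\min\{2\lambda_1,\widetilde\alpha^{-1}\}$. Then*

$$\|\widetilde{\boldsymbol g}_i\|^2\le\widetilde{\boldsymbol g}_i^\top\boldsymbol g_i\le\|\boldsymbol g_i\|^2,\qquad i=1,\dots,m, \tag{4.1}$$

$$\mu\,(f(x)-f(x^*))\le\widetilde g^\top g. \tag{4.2}$$

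*Proof.* Put $r=g-\widetilde g$. For $\boldsymbol z_i=\boldsymbol x_i-\widetilde\alpha\boldsymbol g_i$, whose projection is $\boldsymbol x_i-\widetilde\alpha\widetilde{\boldsymbol g}_i$, inequality (2.3) reads

$$\boldsymbol r_i^\top(\boldsymbol x_i-\boldsymbol y_i)\le\widetilde\alpha\,\boldsymbol r_i^\top\widetilde{\boldsymbol g}_i\qquad\forall y\in\Omega.$$

The choice $y=x$ gives $\boldsymbol r_i^\top\widetilde{\boldsymbol g}_i\ge0$. This proves (4.1), where the two successive differences are $\boldsymbol r_i^\top\widetilde{\boldsymbol g}_i$ and $\boldsymbol r_i^\top\widetilde{\boldsymbol g}_i+\|\boldsymbol r_i\|^2$.

The choice $y=x^*$, summed over $i$, gives $r^\top e\le\widetilde\alpha\,r^\top\widetilde g$ for $e=x-x^*$. Using (2.1), then $\|\widetilde g-\lambda_1e\|^2\ge0$, and finally $r^\top\widetilde g\ge0$, we get

$$\begin{aligned}f(x)-f(x^*)&\le\Bigl(\widetilde g^\top e-\frac{\lambda_1}2\|e\|^2\Bigr)+r^\top e\\ &\le\frac{\|\widetilde g\|^2}{2\lambda_1}+\widetilde\alpha\,r^\top\widetilde g\;\le\;\frac{\|\widetilde g\|^2+r^\top\widetilde g}{\mu}\;=\;\frac{\widetilde g^\top g}{\mu}.\qquad\square\end{aligned}$$

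Inequality (4.1) also confirms that the denominator in (3.1) never vanishes. In case (ii) of the algorithm, (3.3) and (4.1) give $0<\|\widetilde g\|^2\le(1+\Gamma^2)\|\varphi\|^2$. Hence $g^\top p^k=g^\top\varphi=\|\varphi\|^2>0$.

## 5. Rate of convergence

The next statement is [8, Theorem 5.1], with a sharper constant added in its last sentence.

**THEOREM 5.1.** *Run Algorithm 3.1 with any $x^0\in\Omega$, $\Gamma>0$, and $\widetilde\alpha\in(0,\|A\|^{-1}]$, and put*

$$\eta=1-\frac{\widetilde\alpha\lambda_1}{2+2\widehat\Gamma^2}<1,\qquad\widehat\Gamma=\max\{\Gamma,\Gamma^{-1}\}. \tag{5.1}$$

*Then, for every $k\ge0$,*

$$f(x^{k+1})-f(x^*)\le\eta\,\bigl(f(x^k)-f(x^*)\bigr), \tag{5.2}$$

$$\|x^k-x^*\|_A^2\le2\eta^k\bigl(f(x^0)-f(x^*)\bigr). \tag{5.3}$$

*Both estimates remain true if $\lambda_1$ in (5.1) is replaced by $\mu=\min\{2\lambda_1,\widetilde\alpha^{-1}\}\ge\lambda_1$.*

*Proof.* Since $\widetilde\alpha^{-1}\ge\|A\|\ge\lambda_1$, we have $\mu\ge\lambda_1$, so it suffices to prove the version with $\mu$. All gradients below are evaluated at $x^k$.

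If $\widetilde g=0$, both sides of (5.2) vanish by (4.2). Otherwise let $d$ be $\widetilde\varphi$, $\widetilde\beta$, or $\varphi$, according as the expansion, proportioning, or conjugate gradient step is taken. In each case,

$$f(x^{k+1})\le f(x^k-\widetilde\alpha d),\qquad\|d\|^2\le d^\top g,\qquad\widetilde g^\top g\le(1+\widehat\Gamma^2)\,d^\top g. \tag{5.4}$$

The first inequality is the definition of the step or Lemma 3.1. The second follows from (4.1) for $\widetilde\varphi$ and $\widetilde\beta$, and is an equality for $\varphi$. For the third, recall that $\widetilde g=\widetilde\varphi+\widetilde\beta$. If (3.3) holds, then together with (4.1) it gives

$$\widetilde g^\top g\le(1+\Gamma^2)\,\widetilde\varphi^\top g\le(1+\Gamma^2)\,\varphi^\top g.$$

If it fails, then $\widetilde g^\top g<(1+\Gamma^{-2})\,\widetilde\beta^\top g$.

Now (2.1), (5.4), the bound $\widetilde\alpha\|A\|\le1$, and (4.2) yield

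$$\begin{aligned}f(x^k)-f(x^{k+1})&\ge\widetilde\alpha\,d^\top g-\frac{\widetilde\alpha^2}{2}\|A\|\,\|d\|^2\;\ge\;\frac{\widetilde\alpha}{2}\,d^\top g\\ &\ge\frac{\widetilde\alpha\,\widetilde g^\top g}{2+2\widehat\Gamma^2}\;\ge\;\frac{\widetilde\alpha\mu}{2+2\widehat\Gamma^2}\bigl(f(x^k)-f(x^*)\bigr).\end{aligned} \tag{5.5}$$

This is (5.2). Finally, (2.1) at $x^*$ and (2.2) give $\frac12\|x^k-x^*\|_A^2\le f(x^k)-f(x^*)$, so (5.3) follows by iterating (5.2). $\square$

For $\Gamma=1$ and $\widetilde\alpha=\|A\|^{-1}$, formula (5.1) gives Kučera's factor $1-\frac14\kappa(A)^{-1}$. If also $\kappa(A)\ge2$, then $\mu=2\lambda_1$ and the factor improves to $1-\frac12\kappa(A)^{-1}$.

## 6. Comments and conclusions

The proof uses only the expansion (2.1), the first order conditions (2.2) and (2.3), and the extreme eigenvalues of $A$. Two lemmas take the place of the seven auxiliary statements in [8]. The main savings come from two arguments that are no longer needed.

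- *The rate of the gradient projection method.* To reach its Corollary 4.6, the paper [8] constructs a quadratic majorant of $f$ and proves that the projected point minimizes it over $\Omega$. It evaluates the majorant at $x+\widetilde\alpha\lambda_1(x^*-x)$, deduces a contraction for the full projection step, and converts that contraction into a gradient bound. The last display in the proof of Lemma 4.1 replaces this whole sequence and never evaluates $f$ at the projected point. The inequality of [6] offers another route to the corollary, but it is formulated through the minimum of the same quadratic model.
- *Subspace optimality of conjugate gradients.* This property rests on an induction establishing the conjugacy of all directions since the last restart. Lemma 3.1 uses only the two orthogonality relations that define the steplength and $\gamma^k$.

This comparison is with the text of [8]. We know of no shorter proof of the theorem, although we have not compared our argument line by line with the later analyses in [1, 2, 3, 4].

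Neither lemma restricts $\widetilde\alpha>0$, and the chain (5.5) uses $\widetilde\alpha\|A\|\le1$ only in its second inequality. Keeping the coefficient $\widetilde\alpha(1-\frac12\widetilde\alpha\|A\|)$ there in place of $\widetilde\alpha/2$ proves (5.2) and (5.3) for every $\widetilde\alpha\in(0,2\|A\|^{-1})$, with

$$\eta=1-\frac{\widetilde\alpha\mu\,(2-\widetilde\alpha\|A\|)}{2+2\widehat\Gamma^2}.$$

Steplengths beyond $\|A\|^{-1}$ have been studied before for methods of this family, for instance in [1, 2, 3], and we claim no priority for their use. Here they require no further argument.

## REFERENCES

[1] J. Bouchala, Z. Dostál, and P. Vodstrčil, *Separable spherical constraints and the decrease of a quadratic function in the gradient projection step*, J. Optim. Theory Appl., 157 (2013), pp. 132–140.

[2] Z. Dostál, *On the decrease of a quadratic function along the projected-gradient path*, Electron. Trans. Numer. Anal., 31 (2008), pp. 25–29.

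[3] Z. Dostál and T. Kozubek, *An optimal algorithm and superrelaxation for minimization of a quadratic function subject to separable convex constraints with applications*, Math. Program., 135 (2012), pp. 195–220.

[4] Z. Dostál and R. Kučera, *An optimal algorithm for minimization of quadratic functions with bounded spectrum subject to separable convex inequality and linear equality constraints*, SIAM J. Optim., 20 (2010), pp. 2913–2938.

[5] Z. Dostál and J. Schöberl, *Minimizing quadratic functions subject to bound constraints with the rate of convergence and finite termination*, Comput. Optim. Appl., 30 (2005), pp. 23–43.

[6] H. Karimi, J. Nutini, and M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition*, arXiv:1608.04636, 2016.

[7] J. Kružík and D. Horák, *Accelerating MPGP-type methods through preconditioning*, arXiv:2507.00617, 2025, revised 2026.

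[8] R. Kučera, *Convergence rate of an optimization algorithm for minimizing quadratic functions with separable convex constraints*, SIAM J. Optim., 19 (2008), pp. 846–862.

[9] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[10] B. T. Polyak, *Gradient methods for the minimisation of functionals*, USSR Comput. Math. and Math. Phys., 3 (1963), pp. 864–878.

[11] B. T. Polyak, *The conjugate gradient method in extremal problems*, USSR Comput. Math. and Math. Phys., 9 (1969), pp. 94–112.
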